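# Nearly Symmetric Markov Games Can Be Far from Symmetric

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry between the players lets a learner force a draw in a zero-sum game without seeing any payoff. Ablin and Cohen (2025) defined symmetry for finite-horizon Markov games at the level of policies: exchanging the players' Markov policies must negate the expected return. We show that this notion is unstable. We construct two-action games of horizon $H$, with all values in $[-1,1]$, whose violation of symmetry tends to zero as $H$ grows. Yet every symmetric game, whatever its transitions and payoffs, misses the value of some pair of Markov policies by at least $1/2-o(1)$.

We also bound the worst ratio between the distance to symmetry and the violation. It is $\Theta(\log H)$ among games in which exchanging roles at any set of states changes each visit probability by at most a fixed factor $\Lambda\ge64$. For unrestricted games it lies between $\Omega(\log H)$ and $O(H\log H)$, regardless of the numbers of states and actions. The upper bound classifies the exact case: every symmetric game has the same Markov values as a game with skew-symmetric payoffs and symmetric transitions. This classification fails for discounted games with stationary policies. For symmetry over history-dependent policies, the worst ratio is exactly $1$.

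## 1 Introduction

A common way to check that a contest is fair is to replay it with the seats exchanged. If the contestants keep their strategies and obtain the same expected scores, neither seat carries an advantage. Such checks are rarely exact, and it is tempting to treat a contest that nearly passes all of them as a slightly perturbed fair contest. We study when this is justified.

Feldman, Kalai and Tennenholtz (2010) showed that in a repeated symmetric matrix game, a learner who sees only actions can nearly tie an informed opponent. Ablin and Cohen (2025) extended this to Markov games under three notions of symmetry. In a *per-state symmetric game* (SSG), every payoff matrix is skew-symmetric. In an *MSG*, exchanging two Markov policies negates the expected return. In an *HSG*, the same holds for history-dependent policies. They proved that redistributing payoffs turns every MSG into an SSG, and that every HSG is equivalent to a game that stops at the first disagreement.

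Their Appendix G considers two definitions of approximate symmetry. The first lets the identity for exchanged policies fail by $\epsilon$. The second asks that the payoffs be within $\epsilon$ of those of an exactly symmetric game. They note that errors accumulate in their reduction under the first definition, adopt the second, and describe the two as "essentially interchangeable". This leads to our question.

> ***If exchanging the policies nearly negates the return, is the game close to one in which it does so exactly?***

If only payoffs may be changed, a two-state example gives a negative answer. We therefore allow the transitions to change as well, and ask only that the expected returns stay close. For HSGs this restores stability, with constant $1$. For MSGs it does not.

The obstruction has two parts. First, exact MSGs are very rigid: the effects of exchanging the players' roles at different states add up linearly. Second, a tug-of-war on a cycle is exactly symmetric for stationary policies, although its value is far from linear. Time-dependent policies can break this symmetry. However, when consecutive moves are separated by random delays with harmonic probabilities, they can break it by only $O(1/\log H)$.

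### 1.1 Related work

**Symmetric Markov games.** Flesch et al. (2013) and Yongacoglu et al. (2023) require both payoffs and transitions to be symmetric. The policy-level notions are due to Ablin and Cohen (2025), which is the closest work to ours. Their Expected Payoff Redistribution (EPR) is a form of potential-based reward shaping (Ng et al., 1999) and leaves the transitions unchanged. Our Lemma 2 is a quantitative form of their last-layer argument, and our treatment of HSGs builds on their Lemma 4.

**Approximate symmetry.** Asking whether approximate solutions of an identity lie near exact ones goes back to Ulam and Hyers (Hyers, 1941). Yardim and He (2024) study many-player games whose rewards and transitions are assumed to be near symmetric ones. We assume only that the values are nearly symmetric. We know of no earlier bound on the distance to an MSG under this assumption.

**Reversal identities and triangular truncation.** For certain random walks in reversible environments, reversing every local bias exactly negates the speed (Avena et al., 2016; Blondel, 2023). The symmetry of our stationary tug-of-war is an instance of this phenomenon. Kwapień and Pełczyński (1970) showed that taking the triangular part of a matrix can increase its norm by a logarithmic factor, using the Hilbert matrix. We use that matrix and the standard dyadic proof of the matching upper bound. Randomizing over time scales so that an arbitrary sequence looks stationary is familiar from selective prediction (Drucker, 2013; Qiao and Valiant, 2019).

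## 2 Preliminaries

### 2.1 Markov games

A game $G=(S,A,H,P,u)$ has a finite state space with layers $S_1=\{s_1\},S_2,\dots,S_H$ and a finite action set $A$ shared by the players. If they play $z=(a^1,a^2)$ at $s\in S_h$, player 2 pays $u(s,z)$ to player 1, and play moves to $s'\in S_{h+1}$ with probability $P(s'\mid s,z)$. With any remaining probability the game ends. This is equivalent to having a zero-payoff sink in each layer. Payoffs may be arbitrary reals, although our examples have payoffs in $[-1,1]$.

A policy maps histories to distributions on $A$. It is Markov if it depends only on the current state. For a pair $\pi=(\pi^1,\pi^2)$, let $V_G(\pi)$ be the expected total payoff from $s_1$. We write $\bar z=(a^2,a^1)$ and $\bar\pi=(\pi^2,\pi^1)$. As in Ablin and Cohen (2025), exchanging policies does not relabel the history that they read.

We call a game *fully symmetric* if $u(s,\bar z)=-u(s,z)$ and $P(\cdot\mid s,\bar z)=P(\cdot\mid s,z)$ for all $s,z$. Such a game is an MSG, because exchanging Markov policies preserves all visit probabilities and negates the expected payoff at each state.

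### 2.2 Partial swaps

Products, quotients, absolute values and inequalities of vectors are taken entrywise, with $0/0=0$.

Fix a deterministic Markov pair $\pi$, and let $z_s$ be its action pair at $s$. For $\kappa\in[-1,1]^S$, the *partial swap* $\kappa$ plays $z_s$ with probability $(1+\kappa_s)/2$ and $\bar z_s$ otherwise. Thus $\kappa=\mathbf 1$ is $\pi$ and $\kappa=-\mathbf 1$ is $\bar\pi$. Let $V_G(\kappa)$ be its value and $d^\kappa(s)$ its probability of visiting $s$. We call $j^\kappa=\kappa d^\kappa$ its *current*.

Define matrices $C$ and $J$ by
$$C_{s',s}=\tfrac12\big(P(s'\mid s,z_s)+P(s'\mid s,\bar z_s)\big),\qquad J_{s',s}=\tfrac12\big(P(s'\mid s,z_s)-P(s'\mid s,\bar z_s)\big).$$
Then $d^\kappa=e_{s_1}+Cd^\kappa+Jj^\kappa$, so
$$d^\kappa=d^0+Rj^\kappa,\qquad R=(I-C)^{-1}J.\tag{1}$$
Here $R_{s,s'}=0$ unless $s'$ lies in an earlier layer than $s$.

A vector $j$ is a current if and only if $|j|\le d^0+Rj$. Indeed, for such $j$, induction on the layers shows that $\kappa=j/(d^0+Rj)$ has current $j$. In particular, the set of currents is convex.

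The following identity is used in both the lower bound and the matching upper bound.

**Lemma 1 (Swap identity).** *Let $B$ be a square matrix, and suppose that $x=\kappa(\mathbf 1+Bx)$ and $y=-\kappa(\mathbf 1+By)$. For any vector $a$, the matrix $M=\operatorname{diag}(a)B$ satisfies*
$$\langle a,x+y\rangle=-x^\top(M+M^\top)y.$$

*Proof.* The hypotheses give $x(\mathbf 1+By)+y(\mathbf 1+Bx)=0$. Take the inner product with $a$. ∎

## 3 Problem definition and main results

**Definition 1 (Defect and distance).** With $\pi$ ranging over Markov pairs, let
$$\operatorname{def}(G)=\max_\pi|V_G(\pi)+V_G(\bar\pi)|,\qquad \operatorname{dist}(G)=\inf_{G'}\max_\pi|V_G(\pi)-V_{G'}(\pi)|.$$
The infimum is over all MSGs with the same states and actions, and with arbitrary transitions and payoffs. Define $\operatorname{def}^*$ and $\operatorname{dist}^*$ in the same way, using history-dependent pairs and HSGs.

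Thus $G$ is an MSG exactly when $\operatorname{def}(G)=0$. The triangle inequality gives $\operatorname{def}(G)\le2\operatorname{dist}(G)$, and we ask for a converse.

All random actions can be drawn before play starts, so the maxima above are attained at deterministic pairs. For the same reason, a rule that draws an action pair independently at each state is a mixture of deterministic Markov pairs. Its value and the value of its swap therefore sum to at most $\operatorname{def}(G)$ in absolute value. In particular,
$$|V_G(\kappa)+V_G(-\kappa)|\le\operatorname{def}(G).\tag{2}$$

**Definition 2 (Swap ratio).** The swap ratio $\Lambda(G)$ is the least $\Lambda$ such that $d^\kappa\le\Lambda d^{\kappa'}$ for every deterministic Markov pair and all its partial swaps $\kappa,\kappa'$. It is infinite if no such $\Lambda$ exists.

### 3.1 Our results

We first show that the distance is controlled by the defect and the horizon alone.

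**Theorem 1.** *For every game $G$, backward induction yields a fully symmetric game $G^\circ$ such that, for every Markov pair $\pi$,*
$$|V_G(\pi)-V_{G^\circ}(\pi)|\le2H(\log_3H+4)\operatorname{def}(G).$$

**Corollary 1.** *A game is an MSG if and only if it has the same values on Markov pairs as a fully symmetric game. In an MSG, $\kappa\mapsto V_G(\kappa)$ is linear for every deterministic Markov pair.*

Our main result is that the dependence on the horizon cannot be removed.

**Theorem 2.** *For all integers $N\ge4$ and $H\ge2$, there is a two-action SSG $G$ with horizon $H$, at most $NH^2$ states, all values in $[-1,1]$ and $\Lambda(G)\le N^3$, such that*
$$\operatorname{def}(G)\le\frac{4N^5}{\ln H},\qquad \operatorname{dist}(G)\ge\frac12-\frac1{N-1}-\frac{N^2}{2\ln H}.$$

With $N=\lfloor(\ln H)^{1/6}\rfloor$ and $H\to\infty$, the defect tends to zero while the distance is at least $1/2-o(1)$. For comparison, the game with all payoffs zero is within distance $1$. With $N=4$, the ratio of distance to defect is $\Omega(\log H)$. This order is optimal when the swap ratio is bounded.

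**Theorem 3.** *If $H\ge2$ and $\Lambda(G)\le\Lambda<\infty$, then for every Markov pair $\pi$,*
$$|V_G(\pi)-V_{G^\circ}(\pi)|\le2002\,\Lambda^3\lceil\log_2H\rceil\operatorname{def}(G).$$
*Consequently, for each fixed $\Lambda\ge64$, the supremum of $\operatorname{dist}(G)/\operatorname{def}(G)$ over games of horizon $H$ with positive defect and swap ratio at most $\Lambda$ is $\Theta(\log H)$.*

History-dependent symmetry behaves differently.

**Theorem 4.** *Every game satisfies $\operatorname{dist}^*(G)\le\operatorname{def}^*(G)$. The constant $1$ is optimal.*

Two further examples show that changing the transitions is necessary, and that Corollary 1 does not extend to stationary policies in discounted games.

**Proposition 1.** *For every $\eta\in(0,1]$, there is a game with two states, two actions and $\operatorname{def}=\operatorname{def}^*=\eta$ with the following property. Every MSG with the same transitions differs from it by at least $1$ in some payoff entry and in the value of some Markov pair.*

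**Proposition 2.** *For every $N\ge4$, there is a two-action discounted game with $N$ states, a uniform initial state and values in $[-1,1]$, in which $V(\pi)=-V(\bar\pi)$ for all stationary pairs. Every fully symmetric discounted game on these states misses the value of some stationary pair by at least $\frac12-\frac1{N-1}$.*

**Significance of results.** For exact symmetry, the reduction of Ablin and Cohen can be carried further: on Markov policies, MSGs have exactly the values of the older fully symmetric games. For approximate symmetry, no bound that is independent of the horizon and vanishes with the defect can control the distance, even for values in $[-1,1]$. Guarantees proved by perturbing an exact MSG therefore do not automatically cover games with small defect. For HSGs they do, provided that they depend only on values and the transitions may be changed.

## 4 Approximate symmetry in MSG

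We now prove Theorem 1. Write $\epsilon=\operatorname{def}(G)$.

### 4.1 Redistributing payoffs

Define, by backward induction,
$$Q(s,z)=u(s,z)+\sum_{s'}P(s'\mid s,z)\phi(s'),\qquad \phi(s)=\max_z\tfrac12\big(Q(s,z)+Q(s,\bar z)\big).$$
Split $Q(s,z)-\phi(s)$ into its symmetric and skew-symmetric parts:
$$w(s,z)=\tfrac12\big(Q(s,z)+Q(s,\bar z)\big)-\phi(s)\le0,\qquad \hat u(s,z)=\tfrac12\big(Q(s,z)-Q(s,\bar z)\big).$$
By telescoping, the value of any way of playing is $\phi(s_1)$ plus the expected sum of $w+\hat u$ along the trajectory.

*Neutral play* at $s$ uses a fixed maximizer $z$ in the definition of $\phi(s)$, or its swap $\bar z$, with probability $1/2$ each. Under neutral play the expectation of $w+\hat u$ is zero. Playing neutrally everywhere has value $\phi(s_1)$ and is invariant under swapping, so $|\phi(s_1)|\le\epsilon/2$.

**Definition 3 (Symmetrized game).** The game $G^\circ$ has payoffs $\hat u$ and transitions $\frac12\big(P(\cdot\mid s,z)+P(\cdot\mid s,\bar z)\big)$.

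This game is fully symmetric. Fix a deterministic Markov pair, and abbreviate $w_s=w(s,z_s)$ and $\hat u_s=\hat u(s,z_s)$. In $G^\circ$, every partial swap has visit probabilities $d^0$. Hence
$$V_G(\kappa)=\phi(s_1)+\langle d^\kappa,w\rangle+\langle j^\kappa,\hat u\rangle,\qquad V_{G^\circ}(\kappa)=\langle\kappa d^0,\hat u\rangle.\tag{3}$$

**Lemma 2 (One layer).** *For every $\kappa$ and $h$,*
$$\sum_{s\in S_h}\Big[\big(d^\kappa(s)+d^{-\kappa}(s)\big)|w_s|+\big|d^\kappa(s)-d^{-\kappa}(s)\big|\,|\hat u_s|\Big]\le2\epsilon.$$

*Proof.* Follow $\kappa$ before layer $h$ and play neutrally after it. At each $s\in S_h$, choose among neutral play, $z_s$ and $\bar z_s$. The value of this rule plus the value of its swap equals a constant plus $\sum_{s\in S_h}c_s$. According to the choice at $s$, the term $c_s$ is $0$, $\alpha_s+\beta_s$ or $\alpha_s-\beta_s$, where
$$\alpha=(d^\kappa+d^{-\kappa})w,\qquad\beta=(d^\kappa-d^{-\kappa})\hat u.$$
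These three numbers span an interval of length at least $|\alpha_s|+|\beta_s|$. The choices can be made separately at each state, and the total always lies in $[-\epsilon,\epsilon]$. ∎

### 4.2 Symmetrizing transitions

Lemma 2 compares $d^\kappa$ with $d^{-\kappa}$, whereas (3) requires a comparison with $d^0$. The next lemma supplies it.

**Lemma 3 (Nearly even implies nearly constant).** *Let $W(\kappa)=\langle f,d^\kappa\rangle$ for some $f\in\mathbb R^S$. If $|W(\kappa)-W(-\kappa)|\le\eta$ for all $\kappa$, then for all $\kappa$,*
$$|W(\kappa)-W(0)|\le(\lceil\log_3H\rceil+1)\eta.$$

*Proof.* Put $b=R^\top f$. By (1), $W(\kappa)-W(0)=\langle b,j^\kappa\rangle$.

We start with a crude bound. Let $y$ equal $\kappa$ before layer $h$, $\pm\operatorname{sign}(b)$ on layer $h$, and $0$ afterwards. Then $W(y)-W(-y)$ is a term independent of the choice of sign, plus
$$\pm\sum_{s\in S_h}|b_s|\big(d^\kappa(s)+d^{-\kappa}(s)\big).$$
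This sum is therefore at most $\eta$. Adding over the layers gives
$$\langle|b|,|j^\kappa|\rangle\le H\eta.\tag{4}$$

Next we shrink the current by a factor of three at cost $\eta$. We construct a partial swap $y$, one layer at a time, such that
$$3j^y-j^{-y}=2j^\kappa.\tag{5}$$
Suppose that (5) holds before layer $h$. By (1), $3d^y-d^{-y}=2d^\kappa$ on layer $h$. On that layer, set
$$y=\frac{2j^\kappa}{3d^y+d^{-y}}.$$
The denominator is at least $2d^\kappa\ge2|j^\kappa|$. Thus $|y|\le1$, and (5) holds on layer $h$.

By convexity, $j'=\frac12(j^y+j^{-y})$ is a current. Since $0\le d^{-y}\le3d^y$,
$$|j'|=|j^\kappa|\,\frac{|d^y-d^{-y}|}{3d^y+d^{-y}}\le\tfrac13|j^\kappa|.$$
Moreover, (5) gives $j^\kappa-j'=j^y-j^{-y}$, so
$$|\langle b,j^\kappa-j'\rangle|=|W(y)-W(-y)|\le\eta.$$
Repeat this step $\lceil\log_3H\rceil$ times. The final current is at most $|j^\kappa|/H$ in absolute value, so by (4) it contributes at most $\eta$. ∎

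*Proof of Theorem 1 and Corollary 1.* It suffices to treat a deterministic pair $\pi$. By (3),
$$V_G(\pi)-V_{G^\circ}(\pi)=\phi(s_1)+\langle d^{\mathbf 1},w\rangle+\langle d^{\mathbf 1}-d^0,\hat u\rangle.\tag{6}$$
In absolute value, the first term is at most $\epsilon/2$, and the second is at most $2H\epsilon$ by Lemma 2. For the third, let $f$ equal $\hat u$ on one layer and $0$ elsewhere. By Lemma 2, Lemma 3 applies with $\eta=2\epsilon$. Summing over the layers bounds the third term by $2H(\lceil\log_3H\rceil+1)\epsilon$. This proves the theorem.

When $\epsilon=0$, the values of $G$ and $G^\circ$ agree on Markov pairs, and hence on partial swaps. They are linear in $\kappa$ by (3). Conversely, a game with the Markov values of a fully symmetric game has defect zero. ∎

## 5 Lower bound in MSG

We now prove Theorem 2.

### 5.1 Tug-of-war with harmonic delays

Set
$$p=N^{-2},\qquad\gamma=1-p,\qquad m=H-1,\qquad L=\sum_{k=1}^m\frac1k\ge\ln H.$$
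The *delay matrix* $D\in\mathbb R^{m\times m}$ has entries $D_{t',t}=\frac1{L(t'-t)}$ for $t'>t$, and $0$ otherwise.

**Lemma 4 (Harmonic delays).** *The row and column sums of $D$ are at most $1$, and the average row sum is $1-1/L$. Moreover, $\|D\|_2\le1$ and $\|D-D^\top\|_2\le4/L$.*

*Proof.* The bound on the sums is immediate, and it implies $\|D\|_2\le1$. The sum of all entries is $L^{-1}\sum_{k=1}^m(m-k)/k=m(1-1/L)$.

The last claim is Hilbert's inequality. The matrix $L(D-D^\top)$ has off-diagonal entries $1/(t'-t)$. It is a finite section of the convolution operator with Fourier multiplier $2\mathrm i\sum_{k\ge1}\sin(k\omega)/k$, a sawtooth function of modulus less than $4$. ∎

The players move a token on the cycle $\mathbb Z_N$. They act at *meetings* $(t,i)$, where $t\in\{1,\dots,m\}$ is the time and $i\in\mathbb Z_N$ is the token's position. A meeting proceeds as follows.

1. The actions determine a sign $\xi$. It is $+1$ after $(1,2)$, is $-1$ after $(2,1)$, and is a fair random sign if the actions agree.
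2. With probability $p$, the game ends and player 1 receives $\xi$.
3. With probability $\gamma D_{t',t}$, the next meeting is $(t',i+\xi)$, for each $t'>t$.
4. With the remaining probability, the game ends in a draw.

The first meeting is $(t,i)$ with probability
$$\nu_{t,i}=c\big(1-\gamma(D\mathbf 1)_t\big),\qquad c=\frac1{Nm(p+\gamma/L)}.$$
These probabilities are nonnegative and sum to one by Lemma 4. We will use
$$\theta:=pcNm=\frac p{p+\gamma/L}\in\Big[1-\frac{N^2}L,\,1\Big].\tag{7}$$

To put the game in layered form, take the states $s_1$ and $(h,t,i)$ for $2\le h\le t+1$, where $h$ is the layer. The state $(t+1,t,i)$ is the meeting $(t,i)$. Every other state $(h,t,i)$ moves to $(h+1,t,i)$, and $s_1$ moves to $(2,t,i)$ with probability $\nu_{t,i}$, regardless of the actions. There are at most $NH^2$ states.

At a meeting, we replace the random payment by its mean $p(a^2-a^1)$. All other payoffs are zero. The resulting game $G$ is an SSG. Its values lie in $[-1,1]$, because they are the expected outcomes of a win–lose–draw game.

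### 5.2 The defect is small

Given a Markov pair, let $\kappa_{t,i}$ be the mean of $\xi$ at meeting $(t,i)$. The value and the visit probabilities depend only on $\kappa$, and exchanging the players negates $\kappa$. This agrees with the partial-swap notation for the pair that plays $(1,2)$ at meetings and $(1,1)$ elsewhere. In this section, vectors are indexed by meetings.

Write the probability of visiting $(t,i)$ as $c\,r_{t,i}$, and let $x=\kappa r$. Let $Z$ be the cyclic shift $Ze_i=e_{i+1}$, and put $C_0=(Z+Z^\top)/2$ and $J_0=(Z-Z^\top)/2$. Conditioning on the previous meeting gives
$$r=\nu/c+\gamma(D\otimes C_0)r+\gamma(D\otimes J_0)x.$$
Our choice of $\nu$ says that $\nu/c=(I-\gamma D\otimes C_0)\mathbf 1$. Therefore
$$r=\mathbf 1+Bx,\qquad B=\sum_{k\ge1}\gamma^kD^k\otimes C_0^{k-1}J_0,\qquad V_G(\kappa)=\frac\theta{Nm}\langle\mathbf 1,x\rangle.\tag{8}$$

The law of the meeting times does not depend on $\kappa$, and $r=\mathbf 1$ when $\kappa=0$. Thus $\sum_ir_{t,i}=N$ for every $t$, and
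$$\|x\|_2^2\le N^2m.\tag{9}$$
It also follows that, for every $\kappa$, each state $(h,t,i)$ is visited with probability at least $\nu_{t,i}\ge cp$ and at most $c\,r_{t,i}\le cN$. Hence $\Lambda(G)\le N/p=N^3$.

The matrices $C_0$ and $J_0$ commute, with $C_0$ symmetric and $J_0$ skew-symmetric. So $C_0^{k-1}J_0$ is skew-symmetric, and its norm is at most $1$. Consequently,
$$B+B^\top=\sum_{k\ge1}\gamma^k\big(D^k-(D^\top)^k\big)\otimes C_0^{k-1}J_0.\tag{10}$$
By telescoping and Lemma 4, $\|D^k-(D^\top)^k\|_2\le4k/L$. Thus
$$\|B+B^\top\|_2\le\frac4L\sum_{k\ge1}k\gamma^k\le\frac4{p^2L}.$$

Let $y$ be the analogue of $x$ for $-\kappa$. Lemma 1 with $a=\mathbf 1$, together with (8) and (9), gives
$$|V_G(\kappa)+V_G(-\kappa)|=\frac\theta{Nm}\big|x^\top(B+B^\top)y\big|\le\frac{4N}{p^2L}\le\frac{4N^5}{\ln H}.$$
This is the claimed bound on the defect.

### 5.3 The distance is large

We compare $N+1$ deterministic Markov pairs. The first has $\kappa=\mathbf 1$. For it $x=r$, so $V_G(\mathbf 1)=\theta$.

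For $k\in\mathbb Z_N$, let $\kappa^{(k)}$ be $-1$ at all meetings in position $k$ and $+1$ at all others. The token then advances at most $N-1$ steps to position $k$, after which it alternates between $k$ and $k-1$. The sum of the signs $\xi$ is therefore less than $N$ on every trajectory. The value is $p$ times the expectation of this sum, so $V_G(\kappa^{(k)})\le pN$.

Let $G'$ be an MSG whose Markov values are within $\Delta$ of those of $G$. By Corollary 1, $V_{G'}$ is linear in $\kappa$. Since $\sum_k\kappa^{(k)}=(N-2)\mathbf 1$,
$$(N-2)(\theta-\Delta)\le(N-2)V_{G'}(\mathbf 1)=\sum_kV_{G'}(\kappa^{(k)})\le N(pN+\Delta).$$
Using $pN^2=1$ and (7), we obtain
$$\Delta\ge\frac{(N-2)\theta-1}{2N-2}\ge\frac12-\frac1{N-1}-\frac{N^2}{2L}.\tag{11}$$
This completes the proof of Theorem 2. ∎

The argument also excludes MSGs with additional states or a longer horizon. Extend the $N+1$ pairs by playing $(1,1)$ at the new states, and apply Corollary 1 to the larger game.

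### 5.4 Discounted case

*Proof of Proposition 2.* Play the tug-of-war without delays or a time limit, starting from a uniform position. This is a game on $\mathbb Z_N$ with discount factor $\gamma$ and stage payoff $p(a^2-a^1)$.

For a stationary pair, write the discounted visit counts as $cr$, where $c=1/(pN)$. Then (8) and (10) hold with $m=1$, $\theta=1$ and $D$ replaced by the scalar $1$. The series converge because $\gamma<1$. Now (10) gives $B+B^\top=0$, so Lemma 1 yields exact symmetry.

In a fully symmetric discounted game, the visit counts do not depend on the partial swap, so the value is linear in $\kappa$. The argument for the first inequality in (11), with $\theta=1$, gives the claimed distance. ∎

## 6 Approximate symmetry in HSG

After a disagreement, a history-dependent policy can tell the original play from the exchanged one. This makes all subsequent freedom visible in the defect.

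*Proof of Theorem 4.* Let $\epsilon=\operatorname{def}^*(G)$. Suppose that $z$ is played at $s$. Write the largest and smallest expected payoffs from that step onward as $\mu(s,z)\pm\rho(s,z)$, where the extremes are over all later joint choices. By backward induction, both are attained by deterministic Markov pairs.

Define $G^*$ as follows. When the actions agree, it pays zero and uses the transitions of $G$. When they form a disagreeing pair $z$, it pays $\frac12\big(\mu(s,z)-\mu(s,\bar z)\big)$ and ends.

Fix a deterministic history-dependent pair $\pi$. Under $\pi$ and $\bar\pi$, the trajectory has the same law up to the first disagreement, at which the actions are exchanged. Hence $V_{G^*}(\pi)=-V_{G^*}(\bar\pi)$, and $G^*$ is an HSG.

Let $v$ be the expected payoff in $G$ before the first disagreement, counting the whole episode if there is none. Let $\mu,\rho,\bar\mu,\bar\rho$ be the expectations of $\mu(s,z),\rho(s,z),\mu(s,\bar z),\rho(s,\bar z)$ at the first disagreement $(s,z)$ under $\pi$, counted as zero if there is none. Then
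$$|V_G(\pi)-v-\mu|\le\rho,\qquad V_{G^*}(\pi)=\tfrac12(\mu-\bar\mu).$$

The histories that follow the first disagreement under $\pi$ are disjoint from those that follow it under $\bar\pi$. We can therefore redefine $\pi$ on these histories so that both continuations are maximal, or so that both are minimal. The two values then sum to $2v+\mu+\bar\mu\pm(\rho+\bar\rho)$. It follows that
$$|2v+\mu+\bar\mu|+\rho+\bar\rho\le\epsilon.$$
Therefore
$$|V_G(\pi)-V_{G^*}(\pi)|\le\tfrac12|2v+\mu+\bar\mu|+\rho\le\epsilon.$$
Appendix B gives a game with $\operatorname{dist}^*=\operatorname{def}^*>0$. ∎

## 7 Limitations

We determine the order of the worst ratio for MSGs only under a bounded swap ratio. Without that assumption, the gap between $\log H$ and $H\log H$ remains open. The constants are not optimized, and Theorem 2 is informative only for very large horizons.

Corollary 1 concerns Markov pairs started from $s_1$. Unlike EPR, symmetrizing the transitions need not preserve the values of history-dependent pairs.

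Finally, our lower bound concerns the structure of games and gives no lower bound on regret. The games in Theorem 2 are SSGs, so the learner of Ablin and Cohen still forces a draw in them.

## A Proof of Theorem 3

Fix a deterministic Markov pair $\pi$ and use the notation of Section 4. States with $d^0(s)=0$ are not visited under any partial swap, so we discard them. Put
$$r^\kappa=d^\kappa/d^0,\qquad x^\kappa=\kappa r^\kappa,\qquad B_{s,s'}=R_{s,s'}\,d^0(s')/d^0(s).$$
Then $1/\Lambda\le r^\kappa\le\Lambda$, and (1) becomes $r^\kappa=\mathbf 1+Bx^\kappa$. Let
$$a=d^0\hat u,\qquad M=\operatorname{diag}(a)B,\qquad\Sigma=M+M^\top.$$
For a matrix $X$, write $\|X\|=\max\{|x^\top Xy|:\|x\|_\infty,\|y\|_\infty\le1\}$.

By (2), $|V_G(0)|\le\epsilon/2$. Since $w\le0$ and $|\phi(s_1)|\le\epsilon/2$, equation (3) gives
$$\langle d^0,|w|\rangle=\phi(s_1)-V_G(0)\le\epsilon.\tag{12}$$

**Bounding the response.** Suppose that $\|x\|_\infty\le1/\Lambda$. On each layer, $r^\kappa$ depends only on the earlier entries of $\kappa$ and is at least $1/\Lambda$. We can thus set $\kappa=x/r^\kappa$ layer by layer, obtaining a partial swap with $x^\kappa=x$. Hence $\mathbf 1+Bx\ge0$. The same holds for $-x$, so $\|Bx\|_\infty\le1$. By scaling,
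$$\|Bx\|_\infty\le\Lambda\|x\|_\infty\quad\text{for every }x.\tag{13}$$

**Bounding the symmetric part.** Let $\|v\|_\infty\le1$, $\lambda=1/(10\Lambda)$ and $\kappa=\lambda v$. Put $x=x^\kappa$ and $y=x^{-\kappa}$. Since $x-\kappa=\kappa(Bx)$, inequality (13) gives $\|x-\kappa\|_\infty\le\|x\|_\infty/10$, and hence $\|x\|_\infty\le10\lambda/9$. Treating $y$ in the same way, we find
$$\|x-\lambda v\|_\infty\le\lambda/9,\qquad\|y+\lambda v\|_\infty\le\lambda/9,\qquad r^{\pm\kappa}\le10/9.$$
By Lemma 1, (2), (3) and (12),
$$|x^\top\Sigma y|=|\langle a,x+y\rangle|\le\epsilon+2|\phi(s_1)|+\langle d^\kappa+d^{-\kappa},|w|\rangle\le5\epsilon.$$
Also,
$$|x^\top\Sigma y+\lambda^2v^\top\Sigma v|\le\big(\tfrac29+\tfrac1{81}\big)\lambda^2\|\Sigma\|\le\tfrac14\lambda^2\|\Sigma\|.$$
Thus $|v^\top\Sigma v|\le5\epsilon/\lambda^2+\|\Sigma\|/4$. Since $\Sigma$ is symmetric, polarization gives $\|\Sigma\|\le2\max_{\|v\|_\infty\le1}|v^\top\Sigma v|$. It follows that
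$$\|\Sigma\|\le20\epsilon/\lambda^2=2000\Lambda^2\epsilon.$$

**Taking the triangular part.** The matrix $M$ consists of the entries of $\Sigma$ whose row lies in a later layer than their column. Number the layers $0,\dots,H-1$ in binary, and group these entries by the most significant digit in which the two layers differ. There are at most $\lceil\log_2H\rceil$ groups. Each is a union of rectangles $I_k\times I'_k$ with pairwise disjoint row sets and pairwise disjoint column sets.

Fix a group and vectors $x,y$ of sup norm at most $1$. Multiply $x$ on $I_k$ and $y$ on $I'_k$ by a common fair sign, independently for each $k$, and set all other coordinates to zero. For the resulting vectors $\tilde x,\tilde y$, the expectation of $\tilde x^\top\Sigma\tilde y$ is exactly the group's contribution to $x^\top My$. Each group therefore contributes at most $\|\Sigma\|$ in absolute value, and
$$\|M\|\le\lceil\log_2H\rceil\,\|\Sigma\|.$$

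**Completing the bound.** The last term of (6) equals $\langle a,r^{\mathbf 1}-\mathbf 1\rangle=\mathbf 1^\top Mx^{\mathbf 1}$, and $\|x^{\mathbf 1}\|_\infty\le\Lambda$. By (12), the middle term has absolute value at most $\Lambda\epsilon$. Hence
$$|V_G(\pi)-V_{G^\circ}(\pi)|\le\big(\tfrac12+\Lambda+2000\Lambda^3\lceil\log_2H\rceil\big)\epsilon,$$
which proves the upper bound. The matching lower bound is Theorem 2 with $N=4$. Those games have swap ratio at most $64$, defect $O(1/\log H)$ and distance at least $1/6-o(1)$. ∎

## B A two-state example

We prove Proposition 1 and the optimality claim in Theorem 4.

Take $H=2$, $A=\{1,2\}$ and states $s_1,s_2$. The payoff is zero at $s_1$ and $a^2-a^1$ at $s_2$. From $s_1$, play moves to $s_2$ with probability $1$ after agreement, $\eta$ after $(1,2)$, and $0$ after $(2,1)$. Otherwise it ends.

If a deterministic pair agrees at $s_1$, exchanging its policies negates the value. If it disagrees, only one of the two orders can reach $s_2$, and that order has value $0$ or $\pm\eta$. Both defects therefore equal $\eta$.

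Suppose that payoffs $u'$ make these transitions an MSG. Apply symmetry to the pair that plays $(1,2)$ at $s_1$ and $z$ at $s_2$. This gives
$$u'(s_1,1,2)+u'(s_1,2,1)+\eta\,u'(s_2,z)=0\quad\text{for every }z.$$
So $u'(s_2,\cdot)$ is constant, whereas $u(s_2,\cdot)$ takes both values $\pm1$. Some entry must therefore change by at least $1$. Likewise, the two pairs that play $(1,1)$ at $s_1$ and disagree at $s_2$ have values $\pm1$ under $u$ and equal values under $u'$. This proves Proposition 1.

Finally, take two history-dependent pairs that play $(1,2)$ at $s_1$ and differ only at the history $(s_1,1,2,s_2)$, where one plays $(1,2)$ and the other $(2,1)$. Their swaps never reach that history, so the swaps have equal values in every game on these states. In every HSG, the two pairs must then have equal values as well. In our game their values are $\eta$ and $-\eta$. Hence $\operatorname{dist}^*\ge\eta=\operatorname{def}^*$. ∎
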